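# Minimum Cut Method and a Sharp Complexity Threshold for Support Vector Machine with Lower Semi-continuous Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask how much regularization makes a kernel support vector machine with a nonconvex loss globally solvable. For piecewise linear losses that are concave below the margin, and for the Gaussian and Matérn 1-norm kernels, we find the exact threshold $\lambda_*$. The problem is solvable in polynomial time for $\lambda\ge\lambda_*$ and is NP-hard for every fixed $\lambda<\lambda_*$. For the ramp loss, $\lambda_*=1/2$. Above this value there can be exponentially many local minimizers, yet one minimum cut finds a global one, and the global minimizers are pointwise ordered. For the truncated least squares loss, the two kernels lead to different complexities unless P = NP.

## 1 Introduction

A support vector machine (SVM) with a nonconvex loss is usually trained by a local method [2, 3]. Mo and Ye [1] proposed a splitting method for lower semi-continuous losses in a reproducing kernel Hilbert space (RKHS) and proved its convergence to a stationary point. To compare four losses and two kernels at $\lambda=0.5$, they kept the best of 20 random starts. Their four losses are all concave below the margin, and both kernels take only positive values. This suggests a question: *for such losses and kernels, at which values of $\lambda$ can a global minimizer be computed?*

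The exact methods we know of use integer programming [4] or, for related saturated losses, enumeration in a feature space of fixed dimension [5]. Ramp loss minimization is NP-hard for linear classifiers [6], but this does not settle the question for a given kernel and a given $\lambda$. The recent duality theory in [7] concerns local solutions. For the convex hinge loss, strong regularization is known to give the kernel mean classifier [8]. The ramp loss has a concave kink at the origin, so no value of $\lambda$ makes its objective convex on all data.

We answer the question completely for piecewise linear losses of this shape, with or without a jump at the margin (Theorem 4.1). Above an explicit value of $\lambda$, training is a minimum cut problem, and the optimal classification rules are nested (Theorem 3.4). Every problem in the two comparisons of [1] turns out to be a convex program or a minimum cut. For one of the losses, $\lambda=0.5$ is exactly the threshold for balanced classes (Corollary 5.1).

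Several tools are classical: Toland's duality [9], the reduction of ferromagnetic quadratic energies to cuts [10], and the lattice structure of submodular minimizers [11]. Cuts were used as a model for transductive learning in [12]. Submodularity was used for robust estimation in Markov random fields in [13], under what amounts to a sign condition on the *inverse* kernel matrix. Our sign condition is on the kernel matrix itself, so it holds for both kernels in every dimension.

Section 2 fixes the notation. Section 3 derives the minimum cut method. Section 4 proves that the threshold is sharp and then treats curved losses. Section 5 returns to the examples of [1].

## 2 Notations and Preliminaries

Let $X\subseteq\mathbb R^d$, and let $(\boldsymbol x_i,y_i)\in X\times\{\pm1\}$, $i=1,\dots,N$, be the training data. Let $\mathcal H$ be the RKHS of a kernel $K$ with $K(\boldsymbol x,\boldsymbol x)=1$, so that $|f(\boldsymbol x)|\le\|f\|_{\mathcal H}$. The kernel matrix is $A=(K(\boldsymbol x_i,\boldsymbol x_j))$. The inequalities $K\ge0$ and $K>0$ are meant pointwise. The two kernels of [1] are
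$$K_1(\boldsymbol x,\boldsymbol x')=e^{-\sigma\|\boldsymbol x-\boldsymbol x'\|_2^2},\qquad K_2(\boldsymbol x,\boldsymbol x')=e^{-\sigma\|\boldsymbol x-\boldsymbol x'\|_1},\qquad \sigma>0.$$

For a loss $\ell$ and $\lambda>0$, we study the SVM without offset,
$$\min_{f\in\mathcal H}\ J_\ell(f):=\frac1N\sum_{i=1}^N\ell(y_if(\boldsymbol x_i))+\lambda\|f\|_{\mathcal H}^2.\tag{2.1}$$
Projection onto the span of the functions $K(\boldsymbol x_i,\cdot)$ preserves the values $f(\boldsymbol x_i)$ and does not increase the norm. Hence a minimizer exists whenever the loss is lower semi-continuous and bounded below by $-c(1+|t|)$ for some $c$. For $\boldsymbol g\in\mathbb R^N$, put
$$f_{\boldsymbol g}=\frac1{2\lambda N}\sum_{i=1}^Ng_iK(\boldsymbol x_i,\cdot).$$

**Assumption 2.1 (Loss Function).** The loss $\ell$ vanishes on $[1,\infty)$ and is positive, nonincreasing and concave on $(-\infty,1)$.

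Such a loss is lower semi-continuous and may jump at $1$. Define
$$\lambda_0=\inf_{0\le t<1}\frac{\ell(t)}{1-t^2}.$$
Concavity gives $\ell(t)\ge\ell(0)(1-t)$ on $[0,1]$, so $\lambda_0>0$. Monotonicity and nonnegativity give
$$\ell(t)\ge\lambda_0(1-t^2)\qquad\text{for all }t\in\mathbb R.\tag{2.2}$$
The losses $L_1,\dots,L_4$ of [1] and the loss of [3] all satisfy Assumption 2.1.

| Loss | $\ell(t)$ for $t<1$ | $\lambda_0$ |
|---|---|---|
| $L_1$ (hinge) | $1-t$ | $1/2$ |
| $L_2$ | $\min\{2-t,\,2-2t\}$ | $1$ |
| $L_3$ | $\log(2-t)$ | $1/2$ |
| $L_4$ (ramp) | $\min\{1,\,1-t\}$ | $1/2$ |
| 0-1 soft margin | $1$ | $1$ |

Throughout, a piecewise linear function has finitely many pieces, and $t_+=\max\{t,0\}$.

## 3 Concave Reformulation and Minimum Cut Method

In this section, Assumption 2.1 is in force. We first show that for $\lambda\ge\lambda_0$ the loss can be replaced by a concave function on $\mathbb R$.

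Let $h$ be nonincreasing on $\mathbb R$ and concave on $[0,R]$, and let $0\le\theta<1$. Then
$$h(\theta t)-h(t)\le h(\theta R)-h(R)\qquad\text{for all }t\le R.\tag{3.1}$$
For $t\le0$, the left side is nonpositive and the right side is nonnegative. For $0<t\le R$, the interval $[\theta t,t]$ is no longer than $[\theta R,R]$, and by concavity the chord over it is no steeper.

**Lemma 3.1.** *For every $\lambda>0$, every minimizer $f$ of (2.1) satisfies $\lambda\|f\|_{\mathcal H}^2\le\lambda_0$.*

*Proof.* The loss is concave on the closed interval $[0,1]$, even if it jumps down at $1$. By (3.1), $\ell(\theta t)-\ell(t)\le\ell(\theta)$ for $t\le1$. For $t>1$, the same inequality follows from monotonicity. Hence
$$0\le J_\ell(\theta f)-J_\ell(f)\le\ell(\theta)-\lambda(1-\theta^2)\|f\|_{\mathcal H}^2 .$$
Divide by $1-\theta^2$ and take the infimum over $\theta\in[0,1)$. ∎

Let $\lambda\ge\lambda_0$, and let $\psi(t)=\ell(t)+\lambda t^2$ on $[0,1]$. If $\lambda>\lambda_0$, let $r$ be the largest minimizer of $\psi$; then $r<1$. If $\lambda=\lambda_0$, let $r$ be the smallest minimizer. Define
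$$h(t)=\begin{cases}\ell(t),&t\le r,\\ \ell(r)-2\lambda r(t-r),&t>r.\end{cases}\tag{3.2}$$

**Proposition 3.2.** *The function $h$ is concave and nonincreasing, $\min J_h=\min J_\ell$, and every minimizer of $J_h$ minimizes $J_\ell$. If $r$ is the largest minimizer of $\psi$, then $J_h$ and $J_\ell$ have the same minimizers.*

The last condition holds for all $\lambda>\lambda_0$. For $L_1,\dots,L_4$ it also holds at $\lambda=\lambda_0$, where $r=1$.

*Proof.* For the first claim, it suffices to show that $\ell$ is continuous at $r$ with left derivative $-2\lambda r$.

If $r<1$, then $r$ minimizes $\ell(t)+\lambda t^2$ on $(-\infty,1]$. Thus $\ell'(r-)\le-2\lambda r\le\ell'(r+)$, and concavity forces equality. If $r=1$, then $\lambda=\lambda_0$ and the infimum defining $\lambda_0$ is approached only as $t\to1$. Hence $\ell(1-)=0$, and the monotone quotient $\ell(t)/(1-t)$ tends to $2\lambda$.

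Now let $R=\|f\|_{\mathcal H}>r$ and $\theta=r/R$. All margins $y_if(\boldsymbol x_i)$ are at most $R$, so (3.1) gives
$$J_h(\theta f)-J_h(f)\le h(r)-h(R)+\lambda(r^2-R^2)=-\lambda(R-r)^2<0.$$
All minimizers of $J_h$ therefore lie in the ball of radius $r$, on which $J_h=J_\ell$.

If $f$ minimizes $J_\ell$, then $R\le1$ by Lemma 3.1. If also $R>r$, then (3.1) gives
$$J_\ell(\theta f)-J_\ell(f)\le\psi(r)-\psi(R)\le0.$$
So $J_\ell$ has a minimizer in the same ball. If $r$ is the largest minimizer of $\psi$, the last inequality is strict, and all minimizers of $J_\ell$ lie in that ball. ∎

If $\ell$ is piecewise linear, then $h$ is obtained by continuing one of its pieces to the right. Any concave piecewise linear function can be written as
$$h(t)=h_0-\bar a t-\sum_{j=1}^m\Delta_j|t-b_j|,\qquad\Delta_j>0.\tag{3.3}$$
For $\boldsymbol u\in\{\pm1\}^{N\times m}$, define
$$g_i(\boldsymbol u)=\bar ay_i+\sum_j\Delta_ju_{ij},\qquad E(\boldsymbol u)=h_0+\frac1N\sum_{i,j}\Delta_jb_jy_iu_{ij}-\frac{\boldsymbol g(\boldsymbol u)^TA\,\boldsymbol g(\boldsymbol u)}{4\lambda N^2}.$$

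**Proposition 3.3.** *Let $h$ have the form (3.3), and let the kernel matrix $A$ have nonnegative entries; its diagonal need not be $1$. Then $\min J_h=\min E$, and the minimizers of $J_h$ are the functions $f_{\boldsymbol g(\boldsymbol u)}$ with $\boldsymbol u$ minimizing $E$. Such a $\boldsymbol u$ is found by one minimum cut in a graph with $mN+2$ vertices.*

*Proof.* We have
$$-|y_if(\boldsymbol x_i)-b_j|=\min_{u=\pm1}u\,(y_ib_j-f(\boldsymbol x_i)).$$
Completing the square gives
$$J_h(f)=\min_{\boldsymbol u}\Big\{E(\boldsymbol u)+\lambda\|f-f_{\boldsymbol g(\boldsymbol u)}\|_{\mathcal H}^2\Big\},$$
which proves the first two claims.

The labels do not enter the quadratic part of $E$. Writing $k,l$ for pairs $(i,j)$, we therefore have
$$E(\boldsymbol u)=\text{const}+\sum_kp_ku_k-\sum_{k<l}w_{kl}u_ku_l,\qquad w_{kl}\ge0.$$
Join $k$ to $l$ with capacity $2w_{kl}$. Join $k$ to the sink if $p_k>0$, and to the source otherwise, with capacity $2|p_k|$. The cut with source side $\{k:u_k=+1\}$ has capacity $E(\boldsymbol u)$ plus a constant. ∎

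This leads to the following method.

> **Algorithm 1. Minimum Cut Method for SVM in RKHS**
>
> **Input:** training data, a kernel $K\ge0$, a piecewise linear loss $\ell$, and $\lambda\ge\lambda_0$.
>
> 1. Form $h$ by (3.2) and write it as (3.3).
> 2. Find $\boldsymbol u$ by the minimum cut of Proposition 3.3.
>
> **Output:** $f_{\boldsymbol g(\boldsymbol u)}$.

**Theorem 3.4.** *Suppose that Assumption 2.1 holds, $K\ge0$ and $\lambda\ge\lambda_0$.*

*(i) If $\ell$ is piecewise linear with at most $m\ge1$ breakpoints in $(-\infty,1)$, then Algorithm 1 returns a global minimizer of (2.1). Given $A$, it uses $O(m^3N^3)$ arithmetic operations.*

*(ii) Suppose that $K>0$ and that $r$ is the largest minimizer of $\psi$. Then of any two distinct global minimizers, one is strictly larger than the other at every point of $X$. For a loss as in (i), there are at most $mN+1$ global minimizers.*

*Proof.* Part (i) follows from Propositions 3.2 and 3.3 and a maximum flow algorithm of cubic complexity.

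For (ii), put $h_i(t)=h(y_it)$ and $\beta_i(g)=\sup_t\{h_i(t)+gt\}$, and let
$$\Phi(\boldsymbol g)=\frac1N\sum_i\beta_i(g_i)-\frac{\boldsymbol g^TA\boldsymbol g}{4\lambda N^2}.$$
By concavity, $h_i(t)=\min_g\{\beta_i(g)-gt\}$, with the minimum attained at $g=-h_i'(t+)$. Thus
$$J_h(f)=\min_{\boldsymbol g}\big\{\Phi(\boldsymbol g)+\lambda\|f-f_{\boldsymbol g}\|_{\mathcal H}^2\big\}.$$
Consequently, every minimizer $f$ of $J_h$ satisfies
$$f=f_{\boldsymbol g},\qquad g_i=-h_i'(f(\boldsymbol x_i)+),\qquad\Phi(\boldsymbol g)=\min\Phi.\tag{3.4}$$

Let $\boldsymbol g,\boldsymbol g'$ correspond to two distinct minimizers. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. The terms $\beta_i$ cancel in
$$0\le\Phi(\boldsymbol g\vee\boldsymbol g')+\Phi(\boldsymbol g\wedge\boldsymbol g')-\Phi(\boldsymbol g)-\Phi(\boldsymbol g')=-\frac{(\boldsymbol g-\boldsymbol g')_+^TA\,(\boldsymbol g'-\boldsymbol g)_+}{2\lambda N^2}.$$
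All entries of $A$ are positive, so $\boldsymbol g\le\boldsymbol g'$ or $\boldsymbol g'\le\boldsymbol g$. Since $K>0$, the difference $f_{\boldsymbol g}-f_{\boldsymbol g'}$ has a strict constant sign on $X$.

In the piecewise linear case, each $g_i$ takes at most $m+1$ values. A chain of such vectors has at most $mN+1$ elements. ∎

For a particular data set, a smaller $\lambda$ may suffice.

**Proposition 3.5.** *Let $\ell$ be continuous with $a=-\ell'(1-)<\infty$, and let $K\ge0$. Suppose that*
$$\lambda\ge\frac a{2N}\max_i\sum_{j:\,y_j=y_i}A_{ij}.\tag{3.5}$$
*Put $h=\ell$ on $(-\infty,1]$ and $h(t)=a(1-t)$ for $t>1$. Then $J_h$ and $J_\ell$ have the same minimum and the same minimizers. With this $h$, the conclusion of Theorem 3.4(i) holds, and so does that of (ii) if $K>0$.*

*Proof.* By (3.4), a minimizer of $J_h$ is $f_{\boldsymbol g}$ with $0\le y_jg_j\le a$. Points with the opposite label contribute nonpositively to $y_if_{\boldsymbol g}(\boldsymbol x_i)$, so (3.5) makes every margin at most $1$. Hence $J_h(f_{\boldsymbol g})=J_\ell(f_{\boldsymbol g})$. Since $h\le\ell$, the minima and the minimizers coincide. The proof of Theorem 3.4 now applies. ∎

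## 4 Complexity Analysis

In this section, we locate the exact boundary of tractability. The loss, $\lambda$ and $\sigma$ are fixed. The *training problem* takes as input rational data, in any dimension $d$, and a rational $\varepsilon>0$ in binary. It asks for the optimal value of (2.1) to within $\varepsilon$.

**Assumption 4.1.** The loss satisfies Assumption 2.1, is nonconvex, and is piecewise linear with rational coefficients. The kernel is $K_1$ or $K_2$, and $\sigma,\lambda$ are rational.

Let $b=1$ if $\ell$ jumps at $1$. Otherwise, let $b$ be the largest breakpoint of $\ell$ below $1$. Set
$$\lambda_*=\frac{\lambda_0}{\max\{1,b^2\}}.\tag{4.1}$$

**Theorem 4.1.** *Suppose that Assumption 4.1 holds.*

*(i) If $\lambda\ge\lambda_*$, the training problem is solvable in polynomial time.*

*(ii) If $0<\lambda<\lambda_*$, it is NP-hard, even for distinct input points and $\varepsilon=N^{-5}$.*

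Thus $\lambda_*=1/2$ for the ramp loss, and $\lambda_*=1$ for $L_2$ and for the 0-1 soft margin loss.

For (ii), we reduce from computing the independence number of a cubic graph, which is NP-hard [14]. The idea is that below the threshold a large cluster of points can be held exactly on the margin. Fixing their values subtracts a rank-one matrix from the kernel matrix of the remaining points. This creates negative interactions, although the kernel is positive.

Let $G$ be the adjacency matrix of a cubic graph with $n$ vertices, and let $\operatorname{ind}(G)$ be its independence number. We may assume that $n$ is large. Fix a rational $\kappa$ with
$$\lambda/\lambda_0<\kappa<1/\max\{1,b^2\}.$$
The constants below depend only on $\ell,\lambda,\sigma,\kappa$. Put
$$M=n^{10},\qquad N=M+n,\qquad\omega=\kappa+\frac{1-\kappa}M,\qquad v=1-\omega q^2,\qquad\tau=\frac{\omega q^2}{n^3},$$
where $q$ is chosen as follows. If $b<1$, let $-a$ and $-(a+\Delta)$ be the slopes of $\ell$ to the left and right of $b$, so that $a\ge0$ and $\Delta>0$. If $b=1$, let $\Delta=\ell(1-)$. We require
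$$q=b-\frac{2a(v-3\tau)+\Delta(v-\tau)}{4\lambda N}\quad\text{if }b<1,\qquad\quad q=1-v\sqrt{\frac{\Delta}{\lambda N(v+\tau)}}\quad\text{if }b=1.\tag{4.2}$$

Since $\kappa b^2<1$, the number $v$ is bounded away from zero for $q$ in a fixed closed interval around $b$. For large $n$, the right side of (4.2) is a contraction of this interval. So a solution exists and can be computed by iteration. It satisfies $b-q=\Theta(N^{-1})$ in the first case and $1-q=\Theta(N^{-1/2})$ in the second. In particular, $|q|=\Omega(N^{-1})$.

The data consist of $M$ *anchors* with label $+1$ and $n$ *vertex points* with label $\operatorname{sign}q$. Let $A^*$ have unit diagonal and off-diagonal entries
$$A^*_{kl}=\begin{cases}\kappa&\text{for two anchors},\\ \omega|q|&\text{for an anchor and a vertex point},\\ \omega q^2-\tau G_{kl}&\text{for two vertex points}.\end{cases}\tag{4.3}$$
The proof rests on three lemmas about this matrix.

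**Lemma 4.2.** *For each of $K_1$ and $K_2$, there are explicit points in dimension $O(n^2N)$ with kernel matrix $A^*$.*

*Proof.* Put $r_k=-\frac12\log\kappa$ for anchors and $r_k=-\frac12\log(\omega^2q^2/\kappa)$ for vertex points. These numbers are bounded below by a positive constant. For $k\ne l$,
$$-\log A^*_{kl}=r_k+r_l+\eta_{kl}.$$
Here $\eta_{kl}=0$ unless both points are vertex points, in which case
$$0\le\eta_{kl}=\log(\omega/\kappa)-\log(1-G_{kl}/n^3)=O(n^{-3}).$$
Hence $\eta:=\sum_{k<l}\eta_{kl}=O(1/n)$.

We realize $-\log A^*$ as a weighted Hamming distance. Let $P\in[N,2N)$ be a power of two. The Sylvester–Hadamard matrix provides $P$ binary words of length $P$ at mutual distance $P/2$.

For each pair $i<j$ of vertex points, create $P$ coordinates of weight $2\eta_{ij}/P$. Give distinct words to all points other than $j$, and give $j$ the complement of the word of $i$. This block contributes $2\eta_{ij}$ to the distance between $i$ and $j$, and $\eta_{ij}$ to every other distance. Together, the blocks contribute $\eta+\eta_{kl}$ to the distance between $k$ and $l$.

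Next, give each point $k$ a coordinate of weight $r_k-\eta/2>0$, in which only that point has a $1$. The total distance is now $r_k+r_l+\eta_{kl}$. Finally, multiply a coordinate of weight $w$ by $\sqrt{w/\sigma}$ for $K_1$, or by $w/\sigma$ for $K_2$. ∎

The anchor block of $A^*$ has eigenvalue $M\omega$ on the all-ones vector $\boldsymbol 1$ and eigenvalue $1-\kappa$ on $\boldsymbol 1^\perp$. Its Schur complement is
$$C=vI-\tau G,$$
whose eigenvalues are $v+O(n^{-3})$. Thus $A^*$ is positive definite.

Let $\boldsymbol\alpha$ be the vector of values of a function at the data. Write its anchor part as $t\boldsymbol 1+\boldsymbol\xi$ with $\boldsymbol\xi\perp\boldsymbol 1$, and let $\boldsymbol z$ be the vector of margins at the vertex points. The least squared norm of a function with these values is
$$\boldsymbol\alpha^T(A^*)^{-1}\boldsymbol\alpha=\frac{t^2}\omega+\frac{\|\boldsymbol\xi\|^2}{1-\kappa}+(\boldsymbol z-tq\boldsymbol 1)^TC^{-1}(\boldsymbol z-tq\boldsymbol 1).\tag{4.4}$$
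Since $\|\boldsymbol\alpha\|^2=Mt^2+\|\boldsymbol\xi\|^2+\|\boldsymbol z\|^2$, this also shows that $\|(A^*)^{-1}\|=O(1)$. Define
$$W(t)=\min_{\boldsymbol z\in\mathbb R^n}\Big\{\frac1N\sum_{i=1}^n\ell(z_i)+\lambda(\boldsymbol z-tq\boldsymbol 1)^TC^{-1}(\boldsymbol z-tq\boldsymbol 1)\Big\}.\tag{4.5}$$
The choice $\boldsymbol z=q\boldsymbol 1$ gives $W(1)=O(n/N)$.

**Lemma 4.3.** *For the kernel matrix $A^*$, we have $\min J_\ell=\lambda/\omega+W(1)$.*

*Proof.* By (4.4), $\min J_\ell=\min_{t,\boldsymbol\xi}\{V(t,\boldsymbol\xi)+W(t)\}$, where
$$V(t,\boldsymbol\xi)=\frac1N\sum_{k=1}^M\ell(t+\xi_k)+\frac{\lambda t^2}\omega+\frac{\lambda\|\boldsymbol\xi\|^2}{1-\kappa}.$$
Note that $V(1,\boldsymbol 0)=\lambda/\omega$. We claim that $V\ge\lambda/\omega+c|t-1|$ for a constant $c>0$. This is clear for $t\ge1$.

For $t<1$, monotonicity and (2.2) give $\ell(t+\xi_k)\ge\lambda_0(1-(t_++\xi_k)^2)$. We sum over $k$ and use $\lambda_0/N\le\lambda/(1-\kappa)$ to obtain
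$$V\ge\frac{\lambda_0M}N(1-t_+^2)+\frac{\lambda t^2}\omega.$$
The number $\gamma=\lambda_0M/N-\lambda/\omega$ tends to $\lambda_0-\lambda/\kappa>0$. Now $V-\lambda/\omega$ is at least $\gamma(1-t^2)$ for $0\le t<1$, and at least $\gamma+\lambda t^2/\omega$ for $t<0$. The claim follows.

For each $\boldsymbol z$, the square root of the expression in (4.5) is Lipschitz in $t$ with constant $(\lambda q^2\boldsymbol 1^TC^{-1}\boldsymbol 1)^{1/2}=O(\sqrt n)$. The same is therefore true of $\sqrt W$. Since $W(1)=O(n/N)$,
$$W(t)\ge W(1)-O(n/\sqrt N)\,|t-1|.$$
As $n/\sqrt N\to0$, the minimum of $V+W$ is attained at $t=1$, $\boldsymbol\xi=\boldsymbol 0$. ∎

**Lemma 4.4.** *There are explicit numbers $B$ and $\Gamma=\Omega(n^{-3}N^{-3})$, depending on the graph only through $n$, such that*
$$NW(1)=B-\Gamma\operatorname{ind}(G)+o(\Gamma).$$

*Proof.* For a vertex set $S$, let $e(S)$ be the number of edges inside $S$. Deleting one endpoint of each such edge leaves an independent set. Therefore
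$$\max_S\{|S|-2e(S)\}=\operatorname{ind}(G).\tag{4.6}$$

(I) Suppose that $b<1$. On a fixed neighborhood of $b$, the loss equals
$$\ell^\circ(z)=\min_{g\in\{a,a+\Delta\}}\{\ell(b)-g(z-b)\}.$$
Replace $\ell$ by $\ell^\circ$ in $NW(1)$, and fix $\boldsymbol g=a\boldsymbol 1+\Delta\boldsymbol 1_S$. The minimum over $\boldsymbol z$ is attained at $q\boldsymbol 1+C\boldsymbol g/(2\lambda N)$ and equals
$$n\ell(b)+(b-q)\boldsymbol 1^T\boldsymbol g-\frac{\boldsymbol g^TC\boldsymbol g}{4\lambda N}.\tag{4.7}$$
The coordinates of this point tend to $b$ uniformly. So do those of a minimizer for $\ell$, because $W(1)=O(n/N)$ implies $\|\boldsymbol z-q\boldsymbol 1\|=O(\sqrt{n/N})$. The replacement therefore does not change $W(1)$.

Since the graph is cubic,
$$\boldsymbol g^TC\boldsymbol g=a^2n(v-3\tau)+2a\Delta(v-3\tau)|S|+\Delta^2\big(v|S|-2\tau e(S)\big).$$
By (4.2), the value (4.7) is $B-\Gamma(|S|-2e(S))$, where
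$$B=n\Big(\ell(b)+a(b-q)-\frac{a^2(v-3\tau)}{4\lambda N}\Big),\qquad\Gamma=\frac{\Delta^2\tau}{4\lambda N}.$$
Now (4.6) gives the formula with no error term. The bound on $\Gamma$ follows from $|q|=\Omega(N^{-1})$.

(II) Suppose that $b=1$. Let $\ell^\circ(z)=\Delta$ for $z<1$ and $\ell^\circ(z)=0$ otherwise. Then $0\le\ell(z)-\ell^\circ(z)=O(|z-1|)$. A minimizer for $\ell^\circ$ satisfies $\|\boldsymbol z-q\boldsymbol 1\|=O(\sqrt{n/N})$, and hence $\sum_i|z_i-1|=O(n/\sqrt N)$. Replacing $\ell$ by $\ell^\circ$ thus changes $NW(1)$ by $O(n^{-4})$.

Put $\boldsymbol w=\boldsymbol z-q\boldsymbol 1$, let $S$ be the set of coordinates required to satisfy $z_i\ge1$, and minimize over the other coordinates. The new value is
$$\min_S\Big\{\Delta(n-|S|)+\lambda N\min_{\boldsymbol w_S\ge(1-q)\boldsymbol 1}\boldsymbol w_S^T(C_{SS})^{-1}\boldsymbol w_S\Big\}.$$
The matrix $(C_{SS})^{-1}=v^{-1}\sum_{k\ge0}(\tau G_{SS}/v)^k$ has nonnegative entries, so the inner minimum is attained at $(1-q)\boldsymbol 1$. Moreover,
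$$\boldsymbol 1^T(C_{SS})^{-1}\boldsymbol 1\ge\frac{v|S|+2\tau e(S)}{v^2},$$
with equality when $S$ is independent.

By (4.2), $\lambda N(1-q)^2=\Delta v^2/(v+\tau)$. The expression in braces is therefore at least $B-\Gamma(|S|-2e(S))$, where
$$B=\Delta n,\qquad\Gamma=\frac{\Delta\tau}{v+\tau}=\Theta(n^{-3}).$$
Equality holds for independent $S$, so (4.6) finishes the proof. ∎

*Proof of Theorem 4.1.* (i) If $\lambda\ge\lambda_0$, the optimal value is $\min E$ by Propositions 3.2 and 3.3. Changing every entry of $A$ by at most $\delta$ changes $E$ by $O(\delta)$. We round the entries to nonnegative rationals with $O(1+\log(1/\varepsilon))$ bits and compute one minimum cut.

If $\lambda_*\le\lambda<\lambda_0$, then $b<-1$, and on $[b,\infty)$ the loss equals $2\lambda_0(1-t)_+$. This multiple of the hinge loss has the same $\lambda_0$. By Lemma 3.1, the minimizers for both losses lie in the ball of radius $|b|$, where the objectives agree. The optimal value is therefore given by the usual SVM dual,
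$$\max_{0\le y_ig_i\le2\lambda_0}\Big\{\frac{\boldsymbol y^T\boldsymbol g}N-\frac{\boldsymbol g^TA\boldsymbol g}{4\lambda N^2}\Big\}.$$
We round $A$ and add a small multiple of $I$ to keep it positive semidefinite. The result is a rational convex quadratic program, which is solvable in polynomial time [15].

(ii) Round the points of Lemma 4.2 to rational points whose kernel matrix satisfies $\|A-A^*\|\le N^{-6}$. This takes polynomial time, and the points remain distinct. Since $\|(A^*)^{-1}\|=O(1)$, the forms $\boldsymbol\alpha^TA^{-1}\boldsymbol\alpha$ and $\boldsymbol\alpha^T(A^*)^{-1}\boldsymbol\alpha$ agree up to a factor $1+O(N^{-6})$. So do the optimal values, which lie in $[0,\ell(0)]$. By Lemmas 4.3 and 4.4,
$$\min J_\ell=\frac\lambda\omega+\frac BN-\frac\Gamma N\big(\operatorname{ind}(G)+o(1)\big)+O(N^{-6}).$$
Here $\Gamma/N=\Omega(N^{-4.3})$. An approximation to within $N^{-5}$ therefore determines the integer $\operatorname{ind}(G)$. ∎

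**Remark 4.5.** For $b<1$, the bound $mN+1$ on the number of minimizers also fails for every $\lambda<\lambda_*$. For the unrounded data, case (I) assigns distinct minimizers to distinct maximum independent sets. A disjoint union of complete graphs on four vertices gives $4^{n/4}$ of them.

Next we consider losses that are not piecewise linear. An *$\varepsilon$-minimizer* is a function whose objective is within $\varepsilon$ of the minimum. When the loss has strictly convex pieces, the choice between the two kernels matters.

**Theorem 4.6.** *(i) Let $K=K_2$. Let $\ell\ge0$ be any loss such that $\ell(t)-\mu t^2/2$ is concave for some $\mu>0$, and let $\lambda\ge\mu/2$. For $0<\varepsilon<1$, an $\varepsilon$-minimizer is found by one matrix inversion and one minimum cut on $O(N/\varepsilon)$ vertices.*

*(ii) Let $K=K_1$ and $\ell(t)=\min\{1,(1-t)^2\}$, a loss that satisfies the hypothesis of (i) with $\mu=2$. For all fixed rational $\lambda,\sigma>0$, the training problem is NP-hard for $\varepsilon=N^{-28}$.*

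*Proof.* (i) Put $s=2\lambda N/\mu\ge N$. With the squared norm $\|f\|_{\mathcal H}^2+s^{-1}\sum_if(\boldsymbol x_i)^2$, the space $\mathcal H$ is an RKHS with kernel matrix $A'=A(I+A/s)^{-1}$. In this space, (2.1) is the SVM with the concave loss $h(t)=\ell(t)-\mu t^2/2$.

The triangle inequality gives $A_{ik}A_{kj}\le A_{ij}$, so $A^2\le NA$ entrywise. For $s>N\ge\|A\|$, the matrix
$$A'=(A-A^2/s)\sum_{k\ge0}(A/s)^{2k}$$
therefore has nonnegative entries. The case $s=N$ follows by continuity. (This is a form of the relation between path product matrices and inverse M-matrices in [16].)

The margins of a minimizer lie in $[-R,R]$, where $R^2=\ell(0)/\lambda$. Let $h_\varepsilon$ be the minimum of supporting lines of $h$ at $O(1/\varepsilon)$ equally spaced points of this interval. Then $h\le h_\varepsilon$ on $\mathbb R$, and $h_\varepsilon\le h+\varepsilon$ on $[-R,R]$. Applying Proposition 3.3 to $A'$ and $h_\varepsilon$ gives an $\varepsilon$-minimizer.

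(ii) We reduce from the maximum cut problem for simple graphs, which is NP-hard [17]. Given a graph with $n$ vertices and $p$ edges, let $N=2n+2p$, which we may assume is large. Choose a rational $R$ with $\delta:=e^{-\sigma R^2}=\Theta(N^{-4})$.

Let $\boldsymbol e_i$ and $\boldsymbol e_{ij}$ be the standard basis vectors of $\mathbb R^{n+p}$, indexed by vertices and edges. Use the sites
$$\boldsymbol x_i=2R\boldsymbol e_i,\qquad\boldsymbol z_{ij}^\pm=R(\boldsymbol e_i+\boldsymbol e_j\pm\boldsymbol e_{ij}).$$
Place two samples with opposite labels at each $\boldsymbol x_i$, and one sample with label $\pm1$ at $\boldsymbol z^\pm_{ij}$. The kernel matrix $A$ of the sites has blocks
$$A_{xx}=I+O(N\delta^8),\qquad A_{xz}=\delta^3Q+O(N\delta^7),\qquad A_{zz}=I+O(N\delta^4).$$
Here the errors are in operator norm, and $Q$ is the vertex–edge incidence matrix with each column doubled.

We have $\ell(t)+\ell(-t)=1+\min\{1,(1-t)^2,(1+t)^2\}$. Apart from a constant, each site is thus either dropped at cost $1$ or fitted to a target by least squares. The target is a free sign $u_i$ at $\boldsymbol x_i$, and the label at $\boldsymbol z_{ij}^\pm$. Let $\boldsymbol w=(\boldsymbol u,\boldsymbol y_z)$ be the vector of targets, let $T$ be the set of fitted sites, and put $s=\lambda N$. The ridge regression formula gives
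$$N\min J_\ell=n+\min_{T,\boldsymbol u}\big\{n+2p-|T|+s\,\boldsymbol w_T^T(A_{TT}+sI)^{-1}\boldsymbol w_T\big\}.$$
The expression in braces equals $n+2p-|T|/(1+s)+O(N\delta^3)$. Hence the optimal $T$ contains every site.

Exchanging $\boldsymbol z_{ij}^+$ and $\boldsymbol z_{ij}^-$ for all edges preserves $A$, fixes $(\boldsymbol u,\boldsymbol 0)$ and negates $(\boldsymbol 0,\boldsymbol y_z)$. So the cross term between $\boldsymbol u$ and $\boldsymbol y_z$ vanishes. Up to a computable constant, we minimize $s\,\boldsymbol u^TS^{-1}\boldsymbol u$, where
$$S=A_{xx}+sI-A_{xz}(A_{zz}+sI)^{-1}A_{zx}=(1+s)I-\frac{\delta^6}{1+s}QQ^T+O(N^3\delta^8).$$
Let $\operatorname{cut}(\boldsymbol u)$ count the edges with $u_i\ne u_j$. Then $\boldsymbol u^TQQ^T\boldsymbol u=8(p-\operatorname{cut}(\boldsymbol u))$, and so
$$s\,\boldsymbol u^TS^{-1}\boldsymbol u=\frac{sn}{1+s}+\frac{8s\delta^6}{(1+s)^3}\big(p-\operatorname{cut}(\boldsymbol u)\big)+O(N^5\delta^8).$$
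After division by $N$, one cut edge is worth $\Theta(N^{-27})$, while the error is $O(N^{-28})$. An approximation to within $N^{-28}$ determines the size of a maximum cut. ∎

## 5 Examples

In this section, we apply the results to the setting of [1]. All examples are exact, and no numerical computation is used.

### 5.1 Examples with Balanced Classes

The comparisons in Tables 2 and 3 of [1] use $\lambda=1/2$ and classes of equal size. For such classes, (3.5) holds whenever $\lambda\ge a/4$. The losses $L_1,\dots,L_4$ have $a=1,2,1,1$. Proposition 3.5 therefore covers every entry of both tables, wherever the data points lie.

- For $L_1$, the minimizer is the kernel mean classifier $f_{\boldsymbol y}$, as in [8].
- For $L_3$, the objective is convex, because $\ell(t)+t^2/2$ is convex and $\frac1N\sum_if(\boldsymbol x_i)^2\le\|f\|_{\mathcal H}^2$.
- For $L_4$ and $L_2$, we have $h(t)=h_0-(ct+|t|)/2$, with $c=1$ and $c=3$ respectively.

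In the last case, the minimizers are the functions $f_{(c\boldsymbol y+\boldsymbol u)/2}$, where $\boldsymbol u\in\{\pm1\}^N$ minimizes
$$\sum_{i<j,\ u_i\ne u_j}K(\boldsymbol x_i,\boldsymbol x_j)-\frac c2\sum_iu_i(A\boldsymbol y)_i.$$
The second term rewards agreement with the kernel mean classifier. The first term, which charges for separating similar points, is exactly what these two nonconvex losses add to the hinge loss.

**Corollary 5.1.** *For $K_1$ or $K_2$ and classes of equal size, the threshold between polynomial time and NP-hardness is $\lambda=1/4$ for $L_4$ and $\lambda=1/2$ for $L_2$. The threshold itself is on the polynomial side.*

*Proof.* For both losses $a/4=\lambda_*/2$, so Proposition 3.5 and rounding give the polynomial side.

If $2\lambda<\lambda_*$, take the hard instance for the parameter $2\lambda$. Add a copy with reversed labels, translated so far that all kernel values between the copies are at most $N^{-7}$. If these values were zero, the objective with parameter $\lambda$ would be the average of two independent copies of the objective with parameter $2\lambda$. As in the proof of Theorem 4.1, the actual values change the optimum by $O(N^{-6})$. ∎

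For $L_3$, every fixed $\lambda>0$ allows approximation in time polynomial in $N$ and $1/\varepsilon$, by the argument of Vavasis [18]. The quadratic form $\frac1N\sum_if(\boldsymbol x_i)^2$ has trace $1$, so at most $1/(2\lambda)$ of its eigenvalues exceed $2\lambda$. The objective is convex once the corresponding coordinates are fixed. These coordinates can be searched on a grid of mesh $O(\varepsilon)$ in the ball of Lemma 3.1.

### 5.2 Examples with Many Minimizers

Take the ramp loss, $\lambda\ge1/2$, and two points with labels $+1,-1$ and $K(\boldsymbol x_1,\boldsymbol x_2)=1/2$. By Propositions 3.2 and 3.3, we maximize $\boldsymbol g^TA\boldsymbol g$ over $\{0,1\}\times\{-1,0\}$. The maximizers are
$$(1,0),\qquad(1,-1),\qquad(0,-1).$$
This attains the bound $mN+1=3$. The three classifiers have training errors $1/2$, $0$ and $1/2$. So different global minimizers can perform differently, contrary to a remark in [1, Section 2].

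Now take $N/2$ such pairs, so far apart that in each row of $A$ the entries outside the pair sum to at most $1/8$. Choose one of the three vectors for each pair. Then
$$y_i(A\boldsymbol g)_i\in[3/8,9/8]\quad\text{if }g_i\ne0,\qquad\quad y_i(A\boldsymbol g)_i\le-3/8\quad\text{if }g_i=0.$$
The margins of $f_{\boldsymbol g}$ lie in $(0,1)$ in the first case and are negative in the second. Near $f_{\boldsymbol g}$, the objective is therefore a constant plus $\lambda\|f-f_{\boldsymbol g}\|_{\mathcal H}^2$. This gives $3^{N/2}$ strict local minimizers.

The proximal formula for the ramp loss in [1, Section 3] shows that each of them gives a fixed point of the splitting method for every penalty $\rho>4\lambda$. This includes the range $\rho>4\lambda\|A^{-1}\|$ of the convergence theorem there. By Theorem 3.4, at most $N+1$ of them are global minimizers, and Algorithm 1 finds a global minimizer in $O(N^3)$ operations.

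Our hard instances have growing dimension. We do not know whether the threshold is smaller when $d$ is fixed.

## References

[1] M. Mo and Q. Ye, Splitting method for support vector machine with lower semi-continuous loss, arXiv:2208.12522.

[2] R. Collobert, F. Sinz, J. Weston and L. Bottou, Trading convexity for scalability, ICML, 2006.

[3] H. Wang, Y. Shao, S. Zhou, C. Zhang and N. Xiu, Support vector machine classifier via $L_{0/1}$ soft-margin loss, arXiv:1912.07418.

[4] J. P. Brooks, Support vector machines with the ramp loss and the hard margin loss, Oper. Res. 59 (2011).

[5] F. Lauer, On the exact minimization of saturated loss functions for robust regression and subspace estimation, arXiv:1806.05833.

[6] S. Frejstrup Maibing and C. Igel, Computational complexity of linear large margin classification with ramp loss, AISTATS, PMLR 38 (2015), 259–267.

[7] P. Zhang, N. Xiu and H. Qi, Local duality for sparse support vector machines, arXiv:2601.20170.

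[8] B. van Rooyen, A. K. Menon and R. C. Williamson, Learning with symmetric label noise: the importance of being unhinged, arXiv:1505.07634.

[9] J. F. Toland, Duality in nonconvex optimization, J. Math. Anal. Appl. 66 (1978).

[10] J.-C. Picard and H. D. Ratliff, Minimum cuts and related problems, Networks 5 (1975).

[11] D. M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978).

[12] A. Blum and S. Chawla, Learning from labeled and unlabeled data using graph mincuts, ICML, 2001.

[13] S. Han, A. Gómez and J.-S. Pang, On polynomial-time solvability of combinatorial Markov random fields, preprint, 2022.

[14] P. Alimonti and V. Kann, Some APX-completeness results for cubic graphs, Theoret. Comput. Sci. 237 (2000).

[15] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980).

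[16] C. R. Johnson and R. L. Smith, Positive, path product, and inverse M-matrices, Linear Algebra Appl. 421 (2007).

[17] M. R. Garey, D. S. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976).

[18] S. A. Vavasis, Approximation algorithms for indefinite quadratic programming, Math. Program. 57 (1992).
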